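\documentclass[11pt,twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{fact}[theor]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbQ}{\mathbb{Q}}
\newcommand{\mbbM}{\mathbb{M}}
\newcommand{\tnone}{\tau_{\mathrm{none}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\tall}{\tau_{\mathrm{all}}}

\title[A short proof of the trichotomy for random coloured digraphs]
{A short proof of the Tousinejad--Koponen trichotomy \\ for random coloured digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


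\begin{document}

\begin{abstract}
{\bf Background:} Consider a Markov logic network (MLN) whose soft constraints are boolean combinations of
$P(x)$, $P(y)$ and $R(x,y)$, each containing both variables. Tousinejad and Koponen determined when such an MLN
obeys a first-order 0-1 law, when it obeys only a convergence law, and when it obeys neither. They showed that
all three behaviours occur for arbitrarily close weights. Their proof of nonconvergence rests on the
Kaufmann--Shelah interpretation of arithmetic in random graphs.\\
{\bf Objectives:} We seek a short and self-contained proof of the whole classification.\\
{\bf Results:} We derive the classification from an elementary estimate of the number of elements satisfying $P$ and
one union bound for extension axioms. The nonconvergent sentence is explicit. It says that some maximal
``small'' set induces a perfect matching, where smallness is defined by shattering three times in a row.
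We also recover, for the same MLNs, the description of the limit probabilities and the 0-1 law for weights
scaled by $1/n$.\\
{\bf Conclusion:} For these MLNs, convergence and nonconvergence come from the same extension property, and
no interpretation of arithmetic is needed.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Probabilistic relational models and knowledge transfer}

A probabilistic relational model is a finite description that yields, for each $n$, a probability distribution
$\mbbP_n$ on the structures with domain $\{1,\ldots,n\}$. Such a model may be learned at one domain size and
queried at another, so one wants to know whether the probability $\mbbP_n(\psi)$ of a first-order sentence $\psi$
settles down as $n$ grows. The model has exactly one of the following behaviours.
\begin{enumerate}
\item[(I)] {\em 0-1 law:} each sequence $\mbbP_n(\psi)$ tends to 0 or to 1.
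\item[(II)] {\em Convergence law only:} each sequence $\mbbP_n(\psi)$ has a limit, and some limit lies in $(0,1)$.
\item[(III)] {\em No convergence law:} some sequence $\mbbP_n(\psi)$ has no limit.
\end{enumerate}

Tousinejad and Koponen \cite{TK} found the behaviour of every member of a natural family of Markov logic networks,
and showed that all three possibilities occur. The purpose of this article is to give a simpler proof of their
theorem. The main gain is in the hardest part, behaviour (III), which we reduce to two short deterministic lemmas.
Apart from the law of large numbers, the only outside result that we use is the Ehrenfeucht--Fra\"iss\'e theorem.

\subsection{Notation and terminology}

We write $[n]:=\{1,\ldots,n\}$. For a finite relational signature $\sigma$, the set of $\sigma$-structures with
domain $[n]$ is $\mbW_n$. The interpretation of a symbol $P$ in $\mcA$ is $P^\mcA$, and $\varphi(\mcA)$ is the
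set of tuples that satisfy $\varphi(\bar x)$ in $\mcA$, where $\bar x$ lists the free variables of $\varphi$.
Truth values are identified with 0 and 1. An event holds {\em asymptotically almost surely (a.a.s.)} if its
probability tends to 1 as $n\to\infty$. Sentences are first-order unless we call them {\em monadic}, in which case
they may also quantify over subsets of the domain.

\subsection{Markov logic networks}

\begin{defin}
A {\em Markov logic network (MLN)} \cite{RD} is a finite set $\mbbM$ of pairs $(\varphi,w)$, consisting of a
first-order formula $\varphi$, the {\em soft constraint}, and a real number $w\ge0$, its {\em weight}.
It determines a distribution $\mbbP_n^\mbbM$ and a {\em scaled} distribution $\widetilde\mbbP_n^\mbbM$
on $\mbW_n$ by
\[
\mbbP_n^\mbbM(\mcA)\propto\exp\Big(\sum_{(\varphi,w)\in\mbbM}w\,|\varphi(\mcA)|\Big),\qquad
\widetilde\mbbP_n^\mbbM(\mcA)\propto\exp\Big(\sum_{(\varphi,w)\in\mbbM}\frac wn\,|\varphi(\mcA)|\Big).
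\]
The {\em behaviour} of $\mbbM$ is that of the unscaled sequence $(\mbbP_n^\mbbM:n\ge1)$.
\end{defin}

\subsection{Related work}

The theorems proved here are due to Tousinejad and Koponen \cite{TK}, and theirs is the only earlier proof that
we know of. For other work on MLNs over large domains see \cite{Kop}, and for scaled weights see \cite{Mit,Wei}.
From \cite{TK} we take the phase function, the conditioning on a colouring, and the comparison of consecutive
colour counts. As there, the 0-1 laws are obtained from extension axioms, following Fagin \cite{Fag}.

We also keep the plan of \cite[Appendix~D]{TK} for nonconvergence: find a monadic sentence about the
logarithmically small colour class, in which a perfect matching witnesses evenness, and make it first-order by
coding sets as tuples of vertices. Both steps are carried out differently. In \cite{TK} the monadic sentence comes
from the theorem of Kaufmann and Shelah \cite{KS} on interpreting arithmetic in random graphs, and its use requires
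a second, sharper estimate of the size of the class. The coding there uses a random partition, a further
probabilistic argument, and a formula certifying that every set has a code. Our proof needs none of these.

That extension axioms can by themselves cause monadic nonconvergence is an idea of Tyszkiewicz \cite{Tys}, whose
sentences describe computations of Turing machines on grids (see also \cite{ZS}). Lemma~\ref{monadic lemma} is an
instance of this idea in which shattering, in the sense of Vapnik and Chervonenkis \cite{VC}, replaces the machines.
Nonconvergent monadic sentences of more restricted syntactic forms are known \cite{AZ,LB,Zhu}, but we have no need
for such restrictions. Simulating second-order quantifiers on small sets by vertices, and then asking about the size
of a maximal such set, goes back to Shelah and Spencer \cite{SS}; M\"uller and Noy \cite{MN} apply this method to
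random perfect graphs. The union of intersections in Lemma~\ref{coding lemma} is the device familiar from the proof
of the Stone--Weierstrass theorem \cite{Sto}.

\section{Random coloured digraphs and the main results}

\noindent
From now on $\sigma=\{P,R\}$ with $P$ unary and $R$ binary. A $\sigma$-structure is thus a digraph, possibly with
loops, whose vertices are {\em coloured} if they satisfy $P$ and {\em uncoloured} otherwise. These two sets of
vertices are its {\em colour classes}. Call an MLN {\em admissible} if each of its soft constraints is a boolean
combination of $P(x)$, $P(y)$ and $R(x,y)$ that contains both $x$ and $y$.
The next four statements are Theorems 2.1, 2.2, 2.3 and 2.5 of \cite{TK}.

\begin{theor}
For every $\varepsilon>0$ there are three admissible MLNs, with behaviours (I), (II) and (III) respectively,
that have the same soft constraints and whose corresponding weights differ by less than $\varepsilon$.
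\end{theor}

\begin{proof}
Apply Theorem~\ref{laws} to Example~\ref{example}.
\end{proof}

\begin{theor}
The behaviour of an admissible MLN can be found by computing three real numbers from its soft constraints and
weights, and checking which of them are maximal.
\end{theor}

\begin{proof}
The numbers are given in Definition~\ref{three numbers} and the rule in Theorem~\ref{laws}.
\end{proof}

\begin{theor}
Let $\mbbM$ and $\mbbM'$ be admissible. Suppose either that both have behaviour (II), or that both have
behaviour (I) and they agree on the limit probabilities of $\exists xP(x)$ and of $\exists x\neg P(x)$.
Then they agree on the limit probability of every sentence.
\end{theor}

\begin{proof}
By Theorem~\ref{laws}, the limits under behaviour (II) are always given by $(\tnone+\tall)/2$. Under behaviour (I)
they are given by $\tmix$, $\tnone$ or $\tall$. By Theorem~\ref{colours}, the two named sentences then have limits
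$(1,1)$, $(0,1)$ or $(1,0)$ respectively, so they determine which map applies.
\end{proof}

\begin{theor}
If $\mbbM$ is admissible and $\psi$ is a sentence, then $\widetilde\mbbP_n^\mbbM(\psi)$ tends to 0 or to 1,
and the limit does not depend on $\mbbM$.
\end{theor}

\begin{proof}
This is contained in Theorem~\ref{scaled}.
\end{proof}

\section{Detailed results for admissible MLNs}

\noindent
Let $\mbbM$ be admissible and drop the superscript $\mbbM$. The random variable $N:=|P^\mcA|$ counts the
coloured vertices.

\begin{defin}\label{three numbers}
For $i,j,h\in\{0,1\}$, let $w(i,j,h)$ be the total weight of the soft constraints that are true when
$P(x)$, $P(y)$, $R(x,y)$ have the truth values $i,j,h$. Put $C_{ij}:=e^{w(i,j,0)}+e^{w(i,j,1)}$ and
\[
g_0:=\ln C_{00},\qquad g_1:=\tfrac12\ln(C_{01}C_{10}),\qquad g_2:=\ln C_{11}.
\]
Let $I:=\{i:g_i=\max(g_0,g_1,g_2)\}$. The {\em phase function} is
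\[
f(\alpha):=(1-\alpha)^2g_0+2\alpha(1-\alpha)g_1+\alpha^2g_2,
\]
and $c:=|g_0-2g_1+g_2|$ is the absolute value of its coefficient of $\alpha^2$.
\end{defin}

\noindent
There are seven possibilities for $I$, which we number as follows.

\begin{center}
\begin{tabular}{cll}
\toprule
Case & $I$ & Maximizers of $f$ on $[0,1]$ \\
\midrule
(1) & $\{0,1,2\}$ & all points \\
(2) & $\{1\}$ & a single point $\alpha^\star\in(0,1)$ \\
(3) & $\{0,1\}$ & only $0$, with $f'(0)=0$ \\
(4) & $\{1,2\}$ & only $1$, with $f'(1)=0$ \\
(5) & $\{0\}$ & only $0$, with $f'(0)<0$ \\
(6) & $\{2\}$ & only $1$, with $f'(1)>0$ \\
(7) & $\{0,2\}$ & only $0$ and $1$ \\
\bottomrule
\end{tabular}
\end{center}

\noindent
The last column follows from $f(0)=g_0$, $f(1)=g_2$, $f'(0)=2(g_1-g_0)$, $f'(1)=2(g_2-g_1)$, and the fact that,
for $0<\alpha<1$, $f(\alpha)$ is an average of $g_0,g_1,g_2$ with positive coefficients.
Its entries are mutually exclusive, so these are exactly the seven cases of \cite{TK}.

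\subsection{Results}

The three theorems below cover Theorems 3.4, 3.5, 3.6, 3.9 and 3.10 of \cite{TK}.

\begin{theor}\label{colours} {\bf (The number of coloured vertices)}
In the respective cases the following holds, where the convergence in (1)--(4) is in probability.
\begin{enumerate}
\item $N/n\to1/2$.
\item $N/n\to\alpha^\star$.
\item $N/\ln n\to1/(2c)$.
\item $(n-N)/\ln n\to1/(2c)$.
\item $\mbbP_n(N=0)\to1$.
\item $\mbbP_n(N=n)\to1$.
\item $\mbbP_n(N=0)\to1/2$ and $\mbbP_n(N=n)\to1/2$.
\end{enumerate}
\end{theor}

\begin{proof}
See Appendix~\ref{colour appendix}.
\end{proof}

\begin{theor}\label{laws} {\bf (The trichotomy)}
There are maps $\tmix,\tnone,\tall$ from sentences to $\{0,1\}$, the same for all admissible MLNs,
such that the following holds.
\begin{enumerate}
\item[(a)] For every sentence $\psi$, $\mbbP_n(\psi)$ tends to $\tmix(\psi)$ in cases (1) and (2), to $\tnone(\psi)$
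in case (5), and to $\tall(\psi)$ in case (6). The behaviour is (I).
\item[(b)] In case (7), $\mbbP_n(\psi)\to(\tnone(\psi)+\tall(\psi))/2$ for every sentence $\psi$, and
$\mbbP_n(\exists xP(x))\to1/2$. The behaviour is (II).
\item[(c)] In cases (3) and (4) there is a sentence $\chi$, depending on $\mbbM$, with
$\liminf_n\mbbP_n(\chi)=0$ and $\limsup_n\mbbP_n(\chi)=1$. The behaviour is (III).
\end{enumerate}
\end{theor}

\begin{proof}
See Section~\ref{convergence section} for (a) and (b), and Section~\ref{nonconvergence section} for (c).
\end{proof}

\begin{exam}\label{example}
Give the soft constraints
\[
\neg P(x)\wedge\neg P(y),\qquad \neg(P(x)\leftrightarrow P(y)),\qquad P(x)\wedge P(y)
\]
the weights $w_0,w_1,w_2$. Then $g_i=w_i+\ln2$. By choosing each $w_i$ from $\{\varepsilon/2,\varepsilon\}$ we can
make $I$ any nonempty subset of $\{0,1,2\}$, so all seven cases occur.
\end{exam}

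\begin{theor}\label{scaled} {\bf (Scaled weights)}
There is $\varepsilon>0$ such that $\widetilde\mbbP_n\big(\varepsilon n\le N\le(1-\varepsilon)n\big)\to1$.
Moreover $\widetilde\mbbP_n(\psi)\to\tmix(\psi)$ for every sentence $\psi$.
\end{theor}

\begin{proof}
See Appendix~\ref{scaled appendix}.
\end{proof}

\begin{rem}\label{symmetry}
Exchanging $P$ and $\neg P$ turns $N$ into $n-N$, swaps $g_0$ with $g_2$, and preserves $g_1$ and $c$.
It therefore reduces case (4) to case (3), and case (6) to case (5).
\end{rem}

\subsection{Outline of proofs}

Once the colouring is fixed, the edges are independent. Hence a large set of $v$ vertices is likely to satisfy the
extension axioms with up to a constant times $\ln v$ parameters (Section~\ref{edge section}). A bounded number of
parameters is enough for the convergence laws. In case (3), where $N$ has order $\ln n$, we use the logarithmic
range twice. Inside $P^\mcA$ it lets a monadic formula define the sets of size at most $k$, whenever $\ln N$ is
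close to $3^{2^k}$, and so lets a monadic sentence detect the parity of $k$. In the whole domain it lets tuples of
a fixed length code all subsets of $P^\mcA$, which makes that sentence first-order.

\section{Edge independence and the extension property}\label{edge section}

\noindent
Let $w_*$ be the sum of the weights of $\mbbM$, and put
\[
\delta:=\frac1{1+e^{w_*}},\qquad \kappa:=\frac1{4\ln(1/\delta)}.
\]

\begin{prop}\label{independence}
(a) Under $\mbbP_n$ or $\widetilde\mbbP_n$, conditioned on any value of $P^\mcA$, the $n^2$ events $R(a,b)$ are
independent and have probabilities in $[\delta,1-\delta]$.\\
(b) As a function of $m$, $\mbbP_n(N=m)$ is proportional to $\binom nm\exp\big(n^2f(m/n)\big)$.
\end{prop}

\begin{proof}
Collecting the weights pair by pair gives
\begin{equation}\label{product}
\mbbP_n(\mcA)\propto\prod_{(a,b)\in[n]^2}e^{w(P(a),P(b),R(a,b))},
\end{equation}
with truth values taken in $\mcA$. The same holds for $\widetilde\mbbP_n$ with $w/n$ in place of $w$.
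For a fixed colouring each factor depends on a single edge, and its two possible values differ by a factor of at
most $e^{w_*}$. This proves (a). For a colouring with $m$ coloured vertices, the sum of the product in
\eqref{product} over all choices of edges is
$C_{00}^{(n-m)^2}(C_{01}C_{10})^{m(n-m)}C_{11}^{m^2}=\exp(n^2f(m/n))$, which proves (b).
\end{proof}

\begin{defin}
A {\em pattern} over a set $Y$ of vertices prescribes truth values for $R(z,z)$ and for $R(y,z)$ and $R(z,y)$,
$y\in Y$. For sets of vertices $U\subseteq V$, we say that $U$ is {\em $s$-rich over $V$} if, whenever
$Y\subseteq V$ and $|Y|\le s$, every pattern over $Y$ is realized by some $z\in U\setminus Y$.
We call $V$ {\em $s$-rich} if it is $s$-rich over itself.
\end{defin}

\begin{lem}\label{richness}
Condition $\mbbP_n$ or $\widetilde\mbbP_n$ on a value of $P^\mcA$, and fix $U\subseteq V\subseteq[n]$ with
$|V|=v\ge1$ and $|U|\ge v^{2/3}$. The probability that $U$ is $(\kappa\ln v)$-rich over $V$ tends to 1 as
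$v\to\infty$, uniformly in $n$, $P^\mcA$, $U$ and $V$.
\end{lem}

\begin{proof}
Let $s:=\lfloor\kappa\ln v\rfloor$. A set $Y\subseteq V$ with $|Y|\le s$ and a pattern over it can be chosen in at
most $\sum_{j\le s}2(4v)^j\le2(4v+1)^s$ ways. Each $z\in U\setminus Y$ realizes the pattern with probability at
least $\delta^{2s+1}\ge\delta v^{-1/2}$. Different $z$ involve different edges, so these events are independent.
The probability of failure is therefore at most
\[
2(4v+1)^s\exp\big(-\delta v^{-1/2}(v^{2/3}-s)\big)=\exp\big(O(\ln^2v)-\delta v^{1/6}\big)\to0.\qedhere
\]
\end{proof}

\section{Proofs of convergence laws}\label{convergence section}

\noindent
In the $q$-round Ehrenfeucht--Fra\"iss\'e game on two structures, each round consists of Spoiler choosing a vertex
in either structure and Duplicator answering in the other. Duplicator wins if the chosen pairs form a partial
isomorphism.

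\begin{fact}[see {\cite[Chapter~2]{EF}}]\label{game}
If Duplicator has a winning strategy in the $q$-round game, then the two structures satisfy the same sentences of
quantifier rank at most $q$.
\end{fact}

Say that a structure in $\mbW_n$ is of {\em kind} none, mix or all according as $N=0$, $0<N<n$ or $N=n$. Call it
{\em $q$-generic} if each nonempty colour class is $q$-rich over $[n]$. On two $q$-generic structures of the same
kind Duplicator wins the $q$-round game: she answers each new vertex by a new vertex of the same colour with the
corresponding pattern over the earlier choices. By Fact~\ref{game}, a sentence $\psi$ of quantifier rank $q$ has a
single truth value on the $q$-generic structures of each kind. We define $\tnone(\psi)$, $\tmix(\psi)$ and
$\tall(\psi)$ to be these values. (Such structures exist by Lemma~\ref{richness}.) The definition makes no
reference to $\mbbM$.

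\begin{lem}\label{limit formula}
Let $(\mbbQ_n)$ be $(\mbbP_n)$ or $(\widetilde\mbbP_n)$, and suppose that a.a.s.\ each nonempty colour class has
at least $n^{2/3}$ elements. Then, for every sentence $\psi$,
\begin{align*}
\mbbQ_n(\psi)={}&\tnone(\psi)\,\mbbQ_n(N=0)+\tmix(\psi)\,\mbbQ_n(0<N<n)\\
&+\tall(\psi)\,\mbbQ_n(N=n)+o(1).
\end{align*}
\end{lem}

\begin{proof}
Apply Lemma~\ref{richness} with $V=[n]$ and with each nonempty colour class as $U$. It shows that, for every
fixed $q$, the random structure is a.a.s.\ $q$-generic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{laws}(a) and (b)]
In cases (1), (2), (5), (6) and (7), Theorem~\ref{colours} gives both the hypothesis of Lemma~\ref{limit formula}
and the limits of the three probabilities in its conclusion. In case (7) it also gives $\mbbP_n(N>0)\to1/2$.
\end{proof}

\section{Proof of nonconvergence}\label{nonconvergence section}

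\subsection{A monadic sentence}

In a digraph, say that a set $Y$ {\em shatters} a set $X$ if for every $S\subseteq X$ there is $y\in Y$ with
$S=\{x\in X:R(x,y)\}$. Call $X$ {\em small} if there are sets $Y_1,Y_2,Y_3$, not necessarily disjoint, such that
\[
Y_1\text{ shatters }X,\qquad Y_2\text{ shatters }Y_1,\qquad Y_3\text{ shatters }Y_2.
\]
Say that $X$ {\em induces a perfect matching} if $R$ is symmetric and irreflexive on $X$ and every $x\in X$ has
exactly one $y\in X$ with $R(x,y)$. These definitions quantify only over vertices and sets of vertices, so there is
a monadic sentence $\theta$ over $\{R\}$ which says:
\begin{center}
{\em some inclusion-maximal small set induces a perfect matching.}
\end{center}

\begin{lem}\label{monadic lemma}
Let $k\ge1$ be an integer. Suppose that the vertex set $V$ of a digraph is $2^{2^k}$-rich and that
$\log_2|V|<4^{2^k}$. Then the digraph satisfies $\theta$ if and only if $k$ is even.
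\end{lem}

\begin{proof}
We first show that $X$ is small if and only if $|X|\le k$. A set that shatters a $j$-element set has at least
$2^j$ elements. So if $X$ is small, then
\[
2^{2^{|X|}}\le|Y_2|\le\log_2|V|<4^{2^k}=2^{2^{k+1}},
\]
and $|X|\le k$. Conversely, by richness, every set with $j\le2^{2^k}$ elements is shattered by a set with $2^j$
elements, one for each subset. If $|X|\le k$, this gives in turn $Y_1$ with $|Y_1|\le2^k$, then $Y_2$ with
$|Y_2|\le2^{2^k}$, and then $Y_3$.

Richness also lets us find an induced copy of any $k$-vertex digraph, one vertex at a time. In particular
$|V|\ge k$, and the maximal small sets are the $k$-element sets. If $k$ is even, one of them induces a perfect
matching. If $k$ is odd, none can.
\end{proof}

\subsection{Coding sets by tuples}

\begin{lem}\label{coding lemma}
For every integer $r\ge1$ there is a first-order sentence $\chi_r$ with the following property. Suppose that
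$\mcA\in\mbW_n$ and that, for some integer $b$, the set $[n]$ is $2b$-rich and $1\le|P^\mcA|\le rb$.
Then $\mcA\models\chi_r$ if and only if the digraph induced on $P^\mcA$ satisfies $\theta$.
\end{lem}

\begin{proof}
For an $r\times r$ array of variables $\bar z=(z_{ij})$, let
\[
\mathit{In}(y,\bar z):=P(y)\wedge\bigvee_{i=1}^r\bigwedge_{j=1}^rR(y,z_{ij}).
\]
For every array $\bar a$ of vertices, $\mathit{In}(y,\bar a)$ defines a subset of $P^\mcA$. We claim that every
$X\subseteq P^\mcA$ arises in this way. Write $P^\mcA=B_1\cup\dots\cup B_r$ with all $|B_i|\le b$.
By richness there are vertices $a_{ij}$ such that
\[
R(y,a_{ij})\ \Longleftrightarrow\ y\in X\qquad\text{for all }y\in B_i\cup B_j.
\]
Let $y\in B_l$. If $y\in X$, then $R(y,a_{lj})$ holds for all $j$, so $\mathit{In}(y,\bar a)$ holds. If
$y\notin X$, then $R(y,a_{il})$ fails for all $i$, so $\mathit{In}(y,\bar a)$ fails. This proves the claim.

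Write $\theta$ so that set variables occur only in atoms $y\in X$. Restrict its vertex quantifiers to $P$, replace
each quantifier over a set $X$ by quantifiers of the same type over a new array $\bar z_X$ ranging over the whole
domain, and replace $y\in X$ by $\mathit{In}(y,\bar z_X)$. By the claim, the resulting sentence $\chi_r$ is as
required.
\end{proof}

\subsection{The oscillating subsequence}

\begin{proof}[Proof of Theorem~\ref{laws}(c)]
By Remark~\ref{symmetry} we may assume case (3). We use Theorem~\ref{colours}, and then Lemma~\ref{richness} with
$U=V=[n]$ and with $U=V=P^\mcA$. They show that a.a.s.
\begin{equation}\label{good event}
\frac{\ln n}{4c}\le N\le\frac{\ln n}{c},\qquad
[n]\text{ is }(\kappa\ln n)\text{-rich},\qquad
P^\mcA\text{ is }(\kappa\ln N)\text{-rich}.
\end{equation}
Fix an integer $r>2/(c\kappa)$, and let
\[
n_k:=\big\lceil\exp\big(\exp\big(3^{2^k}\big)\big)\big\rceil.
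\]
Suppose that $k$ is large, $n=n_k$, and $\mcA\in\mbW_n$ satisfies \eqref{good event}. Then $\ln N=3^{2^k}+O(1)$, so
\[
\kappa\ln N\ge2^{2^k}\qquad\text{and}\qquad\log_2N<4^{2^k}.
\]
Thus Lemma~\ref{monadic lemma} applies to the digraph induced on $P^\mcA$. By the choice of $r$,
Lemma~\ref{coding lemma} applies with $b=\lfloor\frac\kappa2\ln n\rfloor$. Together they show that
$\mcA\models\chi_r$ if and only if $k$ is even. Hence $\mbbP_{n_k}(\chi_r)$ tends to 1 along even $k$ and to 0
along odd $k$.
\end{proof}

\section{Conclusions}

\noindent
The classification of \cite{TK} can be read off from the numbers $g_0,g_1,g_2$. The 0-1 law for an admissible MLN
fails precisely when the maximum is attained by exactly two of them, and convergence then fails precisely when
$g_1$ is one of the two. The proof of nonconvergence used only that one colour class has size of order $\ln n$ and
that, given the colouring, the edges are independent with probabilities bounded away from 0 and 1.

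Our domain sizes $n_k$ grow much faster than the sizes $\exp(\Theta(k^2))$ along which the sentence of \cite{TK}
oscillates. This does not affect the theorems, which do not concern the rate of oscillation, and it is what allows
us to work with such rough information about $N$.

\begin{thebibliography}{99}

\bibitem{AZ} M. Akhmejanova and M. Zhukovskii, EMSO(FO$^2$) 0-1 law fails for all dense random graphs,
arXiv:2106.13968.

\bibitem{EF} H.-D. Ebbinghaus and J. Flum, {\em Finite Model Theory}, second edition, Springer, 1999.

\bibitem{Fag} R. Fagin, Probabilities on finite models, {\em J. Symbolic Logic} 41 (1976), 50--58.

\bibitem{KS} M. Kaufmann and S. Shelah, On random models of finite power and monadic logic,
{\em Discrete Math.} 54 (1985), 285--293.

\bibitem{Kop} V. Koponen, Domain size asymptotics for Markov logic networks, arXiv:2509.04192.

\bibitem{LB} J.-M. Le Bars, The 0-1 law fails for monadic existential second-order logic on undirected graphs,
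{\em Inform. Process. Lett.} 77 (2001), 43--48.

\bibitem{Mit} H. Mittal, A. Bhardwaj, V. Gogate and P. Singla, Domain aware Markov logic networks,
arXiv:1807.01082.

\bibitem{MN} T. M\"uller and M. Noy, The first order convergence law fails for random perfect graphs,
arXiv:1711.10975.

\bibitem{RD} M. Richardson and P. Domingos, Markov logic networks, {\em Machine Learning} 62 (2006), 107--136.

\bibitem{SS} S. Shelah and J. Spencer, Zero-one laws for sparse random graphs,
{\em J. Amer. Math. Soc.} 1 (1988), 97--115.

\bibitem{Sto} M. H. Stone, The generalized Weierstrass approximation theorem,
{\em Math. Mag.} 21 (1948), 167--184 and 237--254.

\bibitem{TK} Y. Tousinejad and V. Koponen, Random coloured digraphs defined by a Markov logic network,
arXiv:2606.23715, version dated 19 November 2026.

\bibitem{Tys} J. Tyszkiewicz, On asymptotic probabilities of monadic second order properties,
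in {\em Computer Science Logic (CSL '92)}, Lecture Notes in Comput. Sci. 702, Springer, 1993, 425--439.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to
their probabilities, {\em Theory Probab. Appl.} 16 (1971), 264--280.

\bibitem{Wei} F. Weitk\"amper, Scaling the weight parameters in Markov logic networks and relational logistic
regression models, arXiv:2103.15140.

\bibitem{Zhu} M. E. Zhukovskii, Logical laws for short existential monadic second order sentences about graphs,
arXiv:1712.06168.

\bibitem{ZS} M. E. Zhukovskii and M. G. S\'anchez, Upper bound for the minimal quantifier depth of the first part
of a monadic second-order sentence without asymptotic probability, arXiv:1802.02671.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{colours}}\label{colour appendix}

\noindent
We use only Proposition~\ref{independence}(b). By it, $\pi_m:=\mbbP_n(N=m)$ is proportional to
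\[
Z_m:=\binom nm\exp\Big(n^2\big(f(m/n)-\max_{[0,1]}f\big)\Big).
\]
By Remark~\ref{symmetry} we may omit cases (4) and (6). Fix $\varepsilon\in(0,1)$.

\medskip\noindent
{\bf Case (1).} Here $Z_m=\binom nm$, so $N$ is binomial with parameters $n$ and $1/2$, and the law of large
numbers applies.

\medskip\noindent
{\bf Case (2).} Here $c>0$ and $Z_m=\binom nm e^{-c(m-\alpha^\star n)^2}$. Since
$Z_{\lfloor\alpha^\star n\rfloor}\ge e^{-c}$, we have
\[
\mbbP_n\big(|N-\alpha^\star n|\ge\varepsilon n\big)\le e^c\,2^ne^{-c\varepsilon^2n^2}\to0.
\]

\medskip\noindent
{\bf Case (3).} Here $c=g_0-g_2>0$ and $f(\alpha)=g_0-c\alpha^2$, so $Z_m=\binom nm e^{-cm^2}$ and
\[
\frac{\pi_{m+1}}{\pi_m}=\frac{n-m}{m+1}\,e^{-c(2m+1)}\qquad(0\le m<n).
\]
Let $\lambda:=(\ln n)/(2c)$ and let $n$ be large. For $m\le(1-\varepsilon)\lambda$ the ratio is at least
$\frac{n-\lambda}{\lambda+1}e^{-c}n^{\varepsilon-1}\ge n^{\varepsilon/2}$, so
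$\pi_m\le n^{-\varepsilon/2}\pi_{m+1}$. For $m\ge(1+\varepsilon)\lambda$ it is at most
$n\cdot n^{-1-\varepsilon}$, so $\pi_{m+1}\le n^{-\varepsilon}\pi_m$. Summing over each range and using
$\sum_m\pi_m=1$ gives
\[
\mbbP_n\big(N\le(1-\varepsilon)\lambda\big)\le n^{-\varepsilon/2},\qquad
\mbbP_n\big(N\ge(1+\varepsilon)\lambda+1\big)\le n^{-\varepsilon}.
\]

\medskip\noindent
{\bf Case (5).} With $\gamma:=g_0-\max(g_1,g_2)>0$ we have
$f(\alpha)\le g_0-\gamma(1-(1-\alpha)^2)\le g_0-\gamma\alpha$ on $[0,1]$. Thus $Z_0=1$, while
\[
\sum_{m=1}^nZ_m\le\sum_{m=1}^n\binom nm e^{-\gamma nm}=(1+e^{-\gamma n})^n-1\to0.
\]

\medskip\noindent
{\bf Case (7).} With $\gamma:=g_0-g_1>0$ we have $f(\alpha)=g_0-2\gamma\alpha(1-\alpha)$. Hence $Z_m=Z_{n-m}$ and
$Z_0=Z_n=1$. Also $f(\alpha)\le g_0-\gamma\alpha$ on $[0,1/2]$, so the bound from case (5) gives
$\sum_{0<m<n}Z_m\le2\sum_{1\le m\le n/2}Z_m\to0$. \qed

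\section{Proof of Theorem~\ref{scaled}}\label{scaled appendix}

\noindent
Switching the colour of one vertex $a$, and changing nothing else, is a bijection of $\mbW_n$. In the scaled version
of \eqref{product} it affects only the $2n-1$ factors that involve $a$, each by a factor of at most $e^{w_*/n}$.
So it changes $\widetilde\mbbP_n(\mcA)$ by a factor of at most $e^{2w_*}$. It follows that, conditioned on any
colouring of $1,\ldots,a-1$, the vertex $a$ falls in each colour class with probability at least
$\eta:=1/(1+e^{2w_*})$.

Revealing the colours one at a time, we see that each of $N$ and $n-N$ stochastically dominates a binomial variable
with parameters $n$ and $\eta$. By the law of large numbers both are a.a.s.\ at least $\eta n/2$. This is the first
assertion, with $\varepsilon=\eta/2$, and Lemma~\ref{limit formula} then gives the second. \qed

\end{document}
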